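# INDEX POLICIES WITH MACHINE RESERVATION FOR DISCOUNTED BANDITS ON PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

We consider $B$ finite irreducible Markov bandits on $M$ identical machines, with discount rate $\alpha$. Glazebrook and Wilkinson showed that a fixed allocation of bandits to machines loses $O(\alpha)$ when $B$ is fixed; their bound has order $\alpha B^2$. We construct an index-based policy which reserves a machine for a bandit once an explicit price falls to that bandit's least Gittins index. If the limiting indices of the states are distinct, its loss is at most $C\alpha$ for every $\alpha$, every $B$ and every initial state. In the same setting the best fixed allocation and the best priority rule can both lose order $1/\alpha$. With no assumption about ties, and $\alpha B$ small, the loss is $O(\alpha B)$. It is then exactly zero if the $(M-1)$st and $M$th largest mean rewards differ.

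*AMS subject classifications.* Primary 90B36; secondary 90C40.

*Key words and phrases.* Blackwell optimality, Gittins index, multi-armed bandit, parallel machines, prevailing charge, suboptimality bound.

## 1. Introduction

The index theorem of Gittins and Jones (1974) solves the discounted bandit problem on one machine. With several machines the index rule is optimal only under special conditions, such as that of Pandelis and Teneketzis (1999), and attention has turned to bounding the reward lost by simple policies. For finite irreducible bandits, Glazebrook and Garbe (1999) proved that the index rule loses $O(1)$ as the discount rate $\alpha$ tends to zero. Glazebrook and Wilkinson (2000) obtained a loss of $O(\alpha)$ by giving $M-1$ bandits a machine each and running the index rule for all the others on the last machine. Dunn and Glazebrook (2001, 2004) treated random machine availability and unequal speeds. The second of these papers gives conditions for Blackwell optimality within the class of fixed allocations.

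These asymptotic results hold the number $B$ of bandits fixed. Inequality (31) of Glazebrook and Wilkinson has order $\alpha B^2$, which is the order of the entire reward when $B$ is comparable with $1/\alpha$. Bounds independent of the number of jobs are known for batch scheduling with holding costs; see Weiss (1990, 1995). Scully, Grosof and Harchol-Balter (2020) give related bounds for queues. In those models every job eventually leaves. The difficulty here is that a few bandits deserve a machine forever, and one must decide when to give it to them. Many-armed results such as those of Zhang and Frazier (2022) concern a different regime, in which $M$ grows with $B$.

In Section 2 we define a *reservation policy* which makes this decision by means of a single price. In Section 3 we show that its loss is $O(\alpha B)$ when $\alpha B$ is small. If the $(M-1)$st and $M$th largest mean rewards differ, it then coincides with the Glazebrook–Wilkinson policy and is exactly optimal among all policies. Section 4 contains the main result, Theorem 2: when the limiting indices are distinct, the loss is $O(\alpha)$ uniformly in $B$. Section 5 shows that fixed allocations and priority rules can lose order $1/\alpha$ under the same hypothesis. It also shows that, for our policy, the order $\alpha$ is attained and the hypothesis cannot simply be omitted.

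We use the lower envelopes of Mandelbaum (1986), in the form of Weber's (1992) prevailing charges, and a coupling by stacks in the manner of Diaconis and Fulton (1991). The price is in the spirit of Hotelling's (1931) treatment of exhaustible resources.

## 2. The model, prevailing charges and the reservation policy

There are $M\ge2$ machines and $B>M$ bandits, each of one of finitely many types. Type $q$ has a finite state space $E_q$, an irreducible transition matrix and rewards $r_i$, $i\in E_q$. Let $E$ be the disjoint union of the $E_q$, and write $P_{ij}$ for the transition probabilities. At each epoch $t=0,1,\dots$ a nonanticipative policy *plays* $M$ distinct bandits, which move independently. The others are idle and do not move. With $\beta=e^{-\alpha}$ and initial state $\mathbf k$, put
$$V^\pi(\mathbf k)=\mathbb E\sum_{t\ge0}\beta^t\sum_{b\text{ played at }t}r_{X_b(t)},\qquad V^{OPT}=\sup_\pi V^\pi .$$
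The reward used by Glazebrook and Wilkinson is $R^\pi=\alpha^{-1}(1-\beta)V^\pi$. The factor is less than one and tends to one, so our results apply to $R^\pi$ also.

*The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $M$ and the list of types.* They do not depend on $\alpha$, on $\mathbf k$ or on the number of bandits of each type. A random variable is *tame* if each of its moments is bounded by such a constant. By irreducibility, the number of plays a bandit needs to reach a given state is tame.

The Gittins index of state $i$ is
$$G_i=\sup_{\tau\ge1}\frac{\mathbb E_i\sum_{s<\tau}\beta^sr_{X(s)}}{\mathbb E_i\sum_{s<\tau}\beta^s},$$
where $\tau$ is a stopping time. It has a limit $\bar G_i$ as $\alpha\to0$. The *floor* $g_b$ of bandit $b$ is the least index on its state space. Let
$$f(i,y)=\sup_{\tau\ge0}\mathbb E_i\sum_{s<\tau}\beta^s(r_{X(s)}-y).$$
We use the following standard facts; see Whittle (1980) and Weber (1992). The supremum is attained at the first entry to $\{j:G_j\le y\}$. We have $f(i,y)\ge G_i-y$, and
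$$f(i,y)\ge r_i-y+\beta\sum_jP_{ij}f(j,y),\quad\text{with equality if }G_i\ge y. \tag{1}$$
In particular, $f(i,y)=0$ if $G_i\le y$, and $f(i,y)\le C$ if $y$ is at least the floor.

The *charge* of bandit $b$ is $\gamma_b(t)=\min_{s\le t}G_{X_b(s)}$. The bandit is *open* if its index exceeds its charge. The first lemma is Weber's argument with the remainder retained.

**Lemma 1.** *Under any nonanticipative schedule for bandit $b$,*
$$\mathbb E\sum_{t:\,b\text{ played}}\beta^t\{r_{X_b(t)}-\gamma_b(t)\}=-(1-\beta)\,\mathbb E\sum_{t:\,b\text{ idle}}\beta^tf(X_b(t),\gamma_b(t)).$$

*Proof.* Write $f_t=f(X_b(t),\gamma_b(t))$. We have $f_{t+1}=f(X_b(t+1),\gamma_b(t))$, since both sides vanish if the charge falls. By (1), the conditional mean of $f_t-\beta f_{t+1}$ is $r_{X_b(t)}-\gamma_b(t)$ if $b$ is played. It is $(1-\beta)f_t$ otherwise. Multiply by $\beta^t$, sum and use $f_0=0$. □

Let $\rho_b$ be the stationary mean reward of $b$, and $v_b(i)$ the value of playing it forever from $i$. For a finite irreducible chain, $v_b(i)-\rho_b/(1-\beta)$ is bounded. By Lemma 1, $v_b(i)=g_b/(1-\beta)$ when $G_i=g_b$. Hence
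$$(1-\beta)v_b(i)=\rho_b+O(\alpha),\qquad g_b=\rho_b+O(\alpha). \tag{2}$$
Lemma 1, applied to a bandit played until its index is at most $y$, also gives
$$f(i,y)=\mathbb E_i\sum_{n\ge0}\beta^n(\gamma(n)-y)^+, \tag{3}$$
where $\gamma(n)$ is the charge after $n$ plays.

Next consider any collection of more than $M'$ bandits on $M'\le M$ machines, with floors $g_{(1)}\ge g_{(2)}\ge\cdots$. Let $\pi_G$ play $M'$ bandits of largest index. For $y\ge g_{(1)}$, let $T_y$ be the total number of plays needed to bring every charge to $y$ or below. Put
$$\Psi(T)=\sum_{0\le n<T}\beta^{\lfloor n/M'\rfloor},\qquad \Phi=\frac{g_{(1)}+\dots+g_{(M')}}{1-\beta}+\int_{g_{(1)}}^\infty\mathbb E\Psi(T_y)\,dy .$$

**Lemma 2.** $\Phi-C\alpha\le V^{\pi_G}\le V^{OPT}\le\Phi+CB(g_{(1)}-g_{(M')})$.

*Proof.* Let $N_y$ be the discounted number of plays with charge above $y$. By Lemma 1,
$$V^\pi\le\frac{M'g_{(M')}}{1-\beta}+\int_{g_{(M')}}^{\max r}\mathbb EN_y\,dy. \tag{4}$$
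Under $\pi_G$ the largest index among idle bandits never increases. It is therefore at most every index at which a play has been made so far. It follows that $\pi_G$ never idles an open bandit. It also never plays at a charge below $g_{(M')}$, so (4) is an equality for $\pi_G$. Moreover, from its first play at a charge at most $y$, it plays every bandit of charge above $y$ without interruption.

Let $y\ge g_{(1)}$. Every policy has $N_y\le\Psi(T_y)$. When $\pi_G$ first plays at a charge at most $y$, fewer than $M'$ bandits have higher charge. The number $\ell$ of their remaining plays above $y$ is tame, and $N_y\ge\Psi(T_y)-\alpha\ell^2$.

Let $g_{(M')}\le y<g_{(1)}$, and let $\psi_y<M'$ be the number of floors above $y$. Every policy has $\mathbb EN_y\le\psi_y/(1-\beta)+CB$, while $\pi_G$ has $N_y\ge\psi_y/(1-\beta)$. Integration over $y$ completes the proof. □

The treatment of the last few plays follows the idea of Weiss (1990, 1995). When $M'=M$ and $g_{(1)}=g_{(M)}$, Lemma 2 makes Theorem 3 of Glazebrook and Wilkinson uniform in $B$.

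We now define our policy. Number the bandits so that $\rho_1\ge\dots\ge\rho_B$. Those with $\rho_m>\rho_M$ are the *leaders* $m=1,\dots,h$, where $0\le h<M$. The others form the *pool*. Let $x_0$ be the largest floor in the pool. Let $x_1<\dots<x_J$ be the values above $x_0$ taken by the index on the state spaces of pool bandits.

Write $\mu_j(i)$ for the mean number of plays from state $i$ until the index is below $x_j$; this is zero if $G_i<x_j$. Set
$$w_j=\sum_{b\text{ in the pool}}\mu_j(k_b),\qquad w_{J+1}=0,\qquad a_j=\alpha(w_j-w_{j+1})\ge0. \tag{5}$$
Let $\kappa(u)=M-\#\{m\le h:g_m>u\}$. Start from $u=x_0$ and, for $j=1,\dots,J$ in turn, follow
$$\kappa(u)\,\frac{du}{dz}=x_j-u \tag{6}$$
over a $z$-interval of length $a_j$. The final value of $u$ is the *price*, written $p(\mathbf a)$ or $p(\mathbf k)$. The solution of (6) is increasing and consists of at most $J+M$ explicit exponential pieces.

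**The reservation policy $\pi^*$.** *Leader $m$ is reserved at*
$$\sigma_m=\inf\{t:p(\mathbf X(t))\le g_m\}$$
*and is played at every epoch $t\ge\sigma_m$. The remaining machines play the unreserved bandits of largest index, ties being broken by any fixed rule.*

As motivation only, regard $a_j$ as a stock of fluid work which pays at rate $x_j$. The price is then the marginal value of machine time.

## 3. Exact optimality of an initial allocation

No assumption about ties is made in this section.

**Theorem 1.** *There are constants $c,C$ such that the following hold for all $\mathbf k$ whenever $\alpha B\le c$.*

(a) *The policy $\pi^*$, and every optimal policy, plays every leader at every epoch.*

(b) $V^{OPT}(\mathbf k)-V^{\pi^*}(\mathbf k)\le C\alpha B$.

(c) *If $\rho_{M-1}>\rho_M$, then $\pi^*$ is the Glazebrook–Wilkinson allocation policy and $V^{\pi^*}(\mathbf k)=V^{OPT}(\mathbf k)$.*

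*Proof.* By (2), (5) and (6), $p(\mathbf k)\le\rho_M+C\alpha B$. For small $c$ this is below every leader's floor, so all $\sigma_m$ are zero.

Let $U$ be the optimal value for the pool on $M'=M-h$ machines. The $M'$ largest floors in the pool are all $\rho_M+O(\alpha)$. By Lemma 2, $U=\Phi+O(\alpha B)$, and $\pi_G$ comes within $C\alpha B$ of $U$.

Fix a set $\mathcal A$ of at most $M$ pool bandits, and let $T_y^{\mathcal A}$ be their contribution to $T_y$. Then
$$\Psi(T_y)=\Psi(T_y-T_y^{\mathcal A})+T_y^{\mathcal A}+O(\alpha T_y^{\mathcal A}T_y),\qquad \mathbb E\,T_y^{\mathcal A}T_y\le CB .$$
By (3), $\int_{x_0}^\infty\mathbb ET_y^{\mathcal A}\,dy=\sum_{b\in\mathcal A}f(k_b,x_0)+O(\alpha)$. Hence, uniformly over states,
$$U=U_0+\sum_{b\in\mathcal A}f(k_b,x_0)+O(\alpha B), \tag{7}$$
where $U_0$ depends only on the states of bandits outside $\mathcal A$, and $(1-\beta)U_0\ge M'\rho_M-C\alpha$.

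We test $\tilde V=U+\sum_{m\le h}v_m(k_m)$ in the optimality equation. Consider an action which idles a set $\mathcal I$ of leaders and plays a set $\mathcal A$ of $M'+|\mathcal I|$ pool bandits. By (1), (2) and (7), its reward plus $\beta\mathbb E\tilde V(\mathbf X(1))-\tilde V(\mathbf k)$ is at most
$$-\sum_{m\in\mathcal I}\rho_m+|\mathcal A|x_0-(1-\beta)U_0+C\alpha B\le-\sum_{m\in\mathcal I}(\rho_m-\rho_M)+C\alpha B .$$
This is negative if $\mathcal I\neq\emptyset$ and $c$ is small. Over actions with $\mathcal I=\emptyset$, the maximum of the same one-step quantity is exactly zero, by the definition of $U$. Thus $\tilde V=V^{OPT}$, which proves (a) and (b).

If $\rho_{M-1}>\rho_M$, the leaders are the $M-1$ bandits of largest floor and $M'=1$. Part (c) follows from the Gittins index theorem. □

**Comment.** The ordering of the indices is constant for small $\alpha$; see Katehakis and Rothblum (1996). Part (c) therefore gives Blackwell optimality among all policies.

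## 4. The reservation policy with arbitrarily many bandits

We now assume that
$$\text{the numbers }\bar G_i,\ i\in E,\text{ are distinct.} \tag{8}$$
This is condition (43) of Glazebrook and Wilkinson. It concerns only the list of types, and allows any number of bandits of each type.

**Theorem 2.** *Under (8) there is a constant $C$, depending only on $M$ and the list of types, such that*
$$V^{OPT}(\mathbf k)-V^{\pi^*}(\mathbf k)\le C\alpha$$
*for every $\alpha>0$, every number of bandits of each type and every $\mathbf k$.*

The proof has three parts. We first show that the price predicts a discounted average of the future charges of $\pi^*$. We then couple $\pi^*$ with an optimal policy and bound how much better the latter can predict this average. Finally, we show that acquiring such an advantage costs at least as much as it yields, up to $O(\alpha)$.

For $\alpha$ bounded away from zero the theorem is trivial. We may therefore take $\alpha$ smaller than any given constant, and assume that any two indices differ by at least a constant $\Delta>0$. By (2) and (8), bandits $h+1,\dots,M$ have a common type and floor $x_0$, and $g_m\ge x_0+\Delta$ for each leader. If $h=0$, Lemma 2 gives the result, so let $h\ge1$. Note that some pool bandit is played at every epoch.

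Put $K(u)=\int_{x_0}^u\kappa$, whose slopes lie in $[1,M]$, and $\varphi(\mathbf a)=K(p(\mathbf a))$. For a leader $m$, put $a^{(m)}=\sum_{l:x_l>g_m}a_l$.

**Lemma 3.** (i) *The gradient of $\varphi$ is bounded and Lipschitz on $[0,\infty)^J$, with constant $C$.*

(ii) *Suppose $a_l=0$ for all $l>j$. Then $p\le x_j$. If $j\ge1$, then $\partial\varphi/\partial a_j=x_j-p$. If $x_j>g_m$, then $x_j-p\ge\Delta\exp(-a^{(m)})$.*

(iii) *If $p\le g_m+\Delta/2$, then $a^{(m)}\le C$.*

*Proof.* In the variable $y=K(u)$, stage $j$ of (6) reads $y'=F(y)$, where $F(y)=x_j-K^{-1}(y)$ is Lipschitz. Its input $y$ lies in $[0,K(x_{j-1})]$, where $F\ge\Delta$. Its output $Y<K(x_j)$ satisfies $\int_y^Y ds/F(s)=a_j$. Thus $\partial Y/\partial a_j=F(Y)$ and $\partial Y/\partial y=F(Y)/F(y)$. Both are bounded and Lipschitz. Composing the stages proves (i) and the first two claims of (ii).

In the setting of the last claim of (ii), the stages with $x_l>g_m$ begin with $x_j-u\ge\Delta$, and $du/dz\le x_j-u$ during them. This proves the claim. In the setting of (iii), $du/dz\ge\Delta/(2M)$ throughout the stages with $x_l>g_m$, so their total length is bounded. □

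Unprimed quantities will refer to $\pi^*$, whose history up to $t$ is denoted by $\mathcal F_t$. Let $\Gamma_t$ be the least index at which an unreserved bandit has been played during epochs $0,\dots,t$. This sequence is nonincreasing, and every such play has charge at least $\Gamma_t$. We have $\Gamma_t\ge x_0$, because bandits $1,\dots,M$ always have index at least $x_0$. Only finitely many pool plays have charge above $x_0$, so eventually $\Gamma_t=x_0$.

An unreserved bandit is *urgent* at $t$ if its index exceeds $\Gamma_t$. Epoch $t$ is *congested* if an urgent bandit is idle. It is *irregular* if an unreserved bandit has charge above $\Gamma_t$, and *regular* otherwise. At a regular epoch all unreserved plays have charge $\Gamma_t$. One of them belongs to the pool, so by the separation of indices they all do.

Define $\mathbf a(t)$ as in (5) from the state $\mathbf X(t)$, but include bandit $b$ in $w_j$ only if $\gamma_b(t)\ge x_j$. Put $p_t=p(\mathbf a(t))$.

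**Lemma 4.** (i) *At most $M$ bandits are urgent at any epoch. Every open unreserved bandit is urgent.*

(ii) $|p_t-p(\mathbf X(t))|+|p_{t+1}-p_t|\le C\alpha$.

(iii) *If $\Gamma_t\le g_m$, then $p_t$ and $p(\mathbf X(t))$ are at most $g_m-2\Delta/3$. Hence $\sigma_m<\infty$, and $\Gamma_t\ge g_m+\Delta$ for $t<\sigma_m$.*

(iv) *The numbers of congested and of irregular epochs are tame.*

*Proof.* (i) If an unreserved bandit of index $\Gamma_t$ is played at $t$, then so is every urgent bandit. Otherwise $t\ge1$ and $\Gamma_t=\Gamma_{t-1}$. Each bandit urgent at $t$ was then either urgent at $t-1$ or among the unreserved bandits played at $t-1$. One of these two sets contains the other, so the bound follows by induction. The charge of an open unreserved bandit is an index at which it has been played, which gives the second claim.

(ii) Only open pool bandits contribute to the first difference, and only played bandits to the second. Use (i), the bound $\mu_j\le C$ and Lemma 3(i).

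(iii) All but $M$ pool bandits have index at most $g_m-\Delta$. For either price, therefore, $a_l\le C\alpha$ whenever $x_l>g_m-\Delta$. Lemma 3 bounds both prices by $g_m-\Delta+C\alpha$.

(iv) At a congested epoch $\Gamma_t=\Gamma_{t-1}$, and the unreserved machines play only urgent bandits. If $t-1$ was not congested, the bandits now urgent were all played at $t-1$, so a machine must have been reserved at $t$. There are thus at most $M$ runs of congested epochs, each starting at some $\sigma_m$. During a run no bandit becomes urgent, and an urgent pool bandit is played at each epoch. Such a bandit ceases to be urgent no later than when it reaches its floor. Each run therefore has tame length.

The sequence $\Gamma_t$ takes at most $|E|$ values. When it first takes a value $y$, at most $M$ unreserved bandits have charge above $y$. Their floors are at most $y$, by (iii) in the case of leaders. One of them is played, at a charge above $y$, at each uncongested irregular epoch with $\Gamma_t=y$. The number of these epochs is thus bounded by a sum of at most $M$ hitting times. □

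Define
$$u_t=(1-\beta)\sum_{s\ge t}\beta^{s-t}\Gamma_s,\qquad D_{m,t}=\frac{|p_t-g_m|}{\alpha},\qquad D_t=\min_{m\le h}D_{m,t}.$$

**Lemma 5.** *There is a tame $L\ge1$ which bounds the numbers in Lemma 4(iv) and the number of plays each leader needs to reach its floor, and for which*
$$u_t=p_t+\alpha\sum_{s\ge t}\beta^{s-t}\sum_b\xi_{s,b}+O(\alpha L), \tag{9}$$
$$(g_m-p_t)/\alpha\ge c\min(t-\sigma_m,1/\alpha)-CL,\qquad t\ge\sigma_m. \tag{10}$$
*In (9), $b$ runs over the pool bandits played at $s$. Each $\xi_{s,b}$ is determined by $\mathcal F_s$ and $X_b(s+1)$, is bounded by $C$, and has mean zero given $\mathcal F_s$. Further,*
$$\mathbb E\sum_t\beta^t\mathbf 1\{D_t\le n\}\le Cn,\qquad n\ge1. \tag{11}$$

*Proof.* Consider a pool play at $t$ with charge $x_j$. If $j\ge1$, it lowers each of $w_1,\dots,w_j$ by one in conditional mean and leaves the other $w_l$ unchanged. Its only mean effect on $\mathbf a(t)$ is therefore to lower $a_j$ by $\alpha$. If $j=0$ it has no effect.

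Pool bandits of charge above $x_j$ are urgent, so $a_l(t)\le C\alpha$ for $l>j$. By Lemma 3, $\partial\varphi/\partial a_j=x_j-p_t+O(\alpha)$ if $j\ge1$, and $x_0-p_t=O(\alpha)$ if $j=0$. Taylor's formula gives
$$K(p_{t+1})-K(p_t)=-\alpha\sum_b\{\gamma_b(t)-p_t\}+\alpha\sum_b\theta_{t,b}+O(\alpha^2). \tag{12}$$
The sums are over pool plays, and $\alpha\theta_{t,b}$ is the scalar product of $\nabla\varphi(\mathbf a(t))$ with the centered change in $\mathbf a(t)$ caused by $b$.

Fix $m$ and $1\le n\le\Delta/(2\alpha)$. Let $\nu$ be the first epoch with $p_t\le g_m+\alpha n$. Each pool bandit of charge above $g_m$ contributes between $\alpha$ and $C\alpha$ to $a^{(m)}$, and the number of such bandits never increases. By Lemma 3(iii), $a^{(m)}(t)\le C$ for all $t\ge\nu$.

Lemma 3(i) and (ii) now show that $\gamma_b(t)-p_t\ge c$ for every pool play with $t\ge\nu$ and $\Gamma_t>g_m$. At these epochs (12) is at most $\alpha(\sum_b\theta_{t,b}-2c_0)$, for a constant $c_0>0$. By Azuma's inequality,
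$$Z=\sup_{t\ge\nu}\sum_{\nu\le s<t}\Big(\sum_b\theta_{s,b}-c_0\Big)$$
is tame, uniformly in $n$. The bounds on the slopes of $K$ and Lemma 4(iii) give, for each $t\ge\nu$,
$$p_t\le g_m-2\Delta/3\quad\text{or}\quad p_t-g_m\le\alpha\{Mn+Z-c_0(t-\nu)/M\}. \tag{13}$$
Hence at most $C(n+Z)$ epochs $t\ge\nu$ have $p_t\ge g_m-\alpha n$. This proves (11) for $n\le\Delta/(2\alpha)$. For larger $n$ use $\sum\beta^t\le C/\alpha$.

Now fix $n$ to be a constant larger than that in Lemma 4(ii), so that $\nu\le\sigma_m$. Call $t$ *critical* if, for some $m$, we have $t\ge\nu$ and $p_t\ge g_m-\alpha n$. Choose a tame $L$ which bounds the quantities in the statement, the number of critical epochs and the $h$ variables $Z$. Then (13) gives (10).

At a noncritical epoch, $p_t$ and $p_{t+1}$ lie above the floor of each unreserved leader and below that of each reserved leader. Between them the slope of $K$ is therefore the number $\kappa_t$ of unreserved machines. Put $\xi_{t,b}=\theta_{t,b}/\kappa_t$. At a regular noncritical epoch, (12) yields
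$$p_t-\beta p_{t+1}=(1-\beta)\Gamma_t-\alpha\sum_b\xi_{t,b}+O(\alpha^2).$$
At the other epochs, of which there are at most $2L$, this holds with error $O(\alpha)$. Discounted summation gives (9). □

Let $\pi'$ be a deterministic stationary optimal policy, and mark its quantities with primes. We couple it with $\pi^*$ as follows. Each leader has one trajectory, used by both policies. An *excursion from $i$* is a path from $i$ up to the first positive time at which the index is at most $G_i$. For each pool state $i$, take an independent list of i.i.d. excursions from $i$.

When a policy plays a pool bandit which is in state $i$ and is not open, that bandit takes the first entry of list $i$ which the policy has not yet used. It follows this excursion over its next plays. Simultaneous draws are made in order of bandit number. Each policy then has its correct law, and plays within an excursion from $i$ have charge $G_i$.

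Let $e_i(t)$ be the number of excursions begun from list $i$ before $t$, and $n_i(t)$ the number of plays made in them before $t$. Let $N_m(t)$ be the number of plays of leader $m$ before $t$, and put $d_m(t)=N_m'(t)-N_m(t)$. Since both policies make $Mt$ plays,
$$\sum_i\{n_i'(t)-n_i(t)\}+\sum_md_m(t)=0. \tag{14}$$

We claim that $e_i'(\infty)\le e_i(\infty)$ when $G_i>x_0$. Argue by downward induction on $G_i$. Suppose that exactly $N$ bandits ever have charge $G_i$ under $\pi^*$. All of them eventually pass to a lower charge. Hence exactly $N$ of the first $e_i(\infty)$ entries of list $i$ end at a state other than $i$, and a bandit which takes such an entry never draws from the list again. A bandit acquires charge $G_i$ only by starting in $i$ or through an excursion from a higher list which ends at $i$. By induction, at most $N$ bandits do so under $\pi'$. The claim follows, and with it $n_i'(\infty)\le n_i(\infty)$.

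The pool plays of charge above $\Gamma_t$ which $\pi^*$ has still to make at $t$ all occur at irregular epochs. There are none if $t$ is regular. Consequently
$$\sum_{i:G_i>\Gamma_t}\big\{(n_i'(t)-n_i(t))^++(e_i'(t)-e_i(t))^+\big\}\le2ML\,\mathbf 1\{t\text{ irregular}\}. \tag{15}$$

We measure the extra information held by $\pi'$, and its departure from $\pi^*$, by
$$A_t=\sum_i(e_i'(t)-e_i(t))^+,$$
$$\Xi_t=\#\{\text{open bandits idle at }t\text{ under }\pi'\}+\sum_{i:G_i\ne\Gamma_t}|n_i'(t)-n_i(t)|+\sum_{m:\,t<\sigma_m}|d_m(t)| .$$
Let $\mathcal G_t$ be generated by the leaders' trajectories and by the complete excursions which either policy has begun before $t$. It determines the states and choices of both policies up to and including epoch $t$.

Fix a small $\varepsilon>0$, to be chosen at the end. Constants written $C_\varepsilon$ may depend on it; $c$ and $C$ may not.

**Lemma 6.** *There are random variables $W_t\ge1$, at least as large as the length of any pool excursion which $\pi^*$ begins at $t$, such that $\mathbb E(W_t^4\mid\mathcal F_t)\le C_\varepsilon$ and*
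$$u_t=p_t+\alpha(\zeta_t+\eta_t),\qquad\mathbb E(\zeta_t\mid\mathcal G_t)=0,\qquad|\eta_t|\le\varepsilon A_t+C(L+W_t),$$
*where $|\zeta_t|\le C/\alpha$.*

*Proof.* Let $H_{t,i}(l)$ be the part of $\sum_{s\ge t}\beta^{s-t}\sum_b\xi_{s,b}$ arising from entries $e_i(t)+1,\dots,e_i(t)+l$ of list $i$. It is the limit of a martingale whose quadratic variation is at most $C$ times the total length of these entries. Burkholder's inequality gives $\mathbb E(|H_{t,i}(l)|^{12}\mid\mathcal F_t)\le Cl^6$. Hence
$$\mathbb E\Big[\Big\{\sup_{l\ge0}\big(|H_{t,i}(l)|-\varepsilon l\big)\Big\}^4\,\Big|\,\mathcal F_t\Big]\le\sum_{l\ge1}Cl^6(\varepsilon l)^{-8}\le C_\varepsilon .$$
Let $W_t$ be one, plus the sum of these suprema over $i$, plus the remaining lengths of the pool excursions which $\pi^*$ has open at $t$ or begins at $t$. There are at most $2M$ such excursions, so the moment bound holds.

Divide the terms of the double sum in (9) according to their excursions. Those begun by $\pi^*$ before $t$ contribute at most $CW_t$ in absolute value. Those begun before $t$ by $\pi'$ alone contribute $\sum_iH_{t,i}((e_i'(t)-e_i(t))^+)$, whose absolute value is at most $\varepsilon A_t+W_t$.

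Let $\zeta_t$ be the rest. The numbers of entries drawn before $t$ are determined by the entries drawn and the leaders' trajectories. Given $\mathcal G_t$, the undrawn entries are therefore still independent with their original laws, and $\pi^*$ reveals them one step at a time. Each term of $\zeta_t$ with time $s$ thus has mean zero given $\mathcal G_t\vee\mathcal F_s$. □

Put $\hat W_s=W_s\mathbf 1\{W_s\ge\varepsilon D_s\}$ and $Y_t=L+\max_{s\le t}\hat W_s$. Lemma 6 gives $\mathbb E(\hat W_s^2\mid\mathcal F_s)\le C_\varepsilon(1+D_s)^{-2}$. Also $(1+D_s)^{-2}\le C\sum_{n\ge1}n^{-3}\mathbf 1\{D_s\le n\}$. With (11), we obtain
$$L+W_t\le\varepsilon D_t+Y_t,\qquad\mathbb E\sum_s\beta^s\hat W_s^2\le C_\varepsilon. \tag{16}$$

**Lemma 7.** *If $\varepsilon$ is small enough, then*
$$A_t\le C\Big(\Xi_t+S_t+D_t+Y_t+\sum_{m:\,\sigma_m\le t}|d_m(t)|\Big),$$
*where $S_t\ge0$ and $\mathbb E\sum\beta^tS_t\le C\,\mathbb E\sum\beta^t\Xi_t$.*

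*Proof.* Call an excursion of $\pi'$ *interrupted* at $t$ if it is unfinished and its bandit was idle at some earlier epoch during it. Let $S_t$ be the total remaining length of these excursions. Given the history of $\pi'$, each has mean remaining length at most $C$. After its first idle epoch, an excursion is played for at most $C$ further epochs in conditional mean, and all its idle epochs are counted by $\Xi$. This proves the bound on $S$.

Lists with $G_i>\Gamma_t$ contribute at most $2ML$ to $A_t$, by (15). Lists with $G_i<\Gamma_t$ have not been used by $\pi^*$, and contribute at most $\Xi_t$.

It remains to consider a list with $G_i=\Gamma_t$ and $\delta=e_i'(t)-e_i(t)>0$. Let $R$ be the number of plays which $\pi'$ needs at $t$ to complete the first $e_i(t)$ entries. It has made at least one play in each of the $\delta$ later entries, so
$$\delta\le n_i'(t)-n_i(t)+R .$$
By (14), $n_i'(t)-n_i(t)\le\Xi_t+\sum_{\sigma_m\le t}|d_m(t)|$. Interrupted excursions contribute at most $S_t$ to $R$. At most $M$ others contribute, since each was played at $t-1$. It suffices to show that each of these has length $\ell\le D_t+Y_t$.

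Policy $\pi'$ began such an excursion after $t-\ell$. Its position in the list therefore exceeds $e_i'(t)-M\ell$, and so exceeds $e_i(t)-M\ell$. Let $s<t$ be the epoch at which $\pi^*$ began it. Then $\pi^*$ draws at most $M(\ell+1)$ entries from list $i$ during $[s,t)$, and $\Gamma$ equals $G_i$ throughout $[s,t]$.

Every pool bandit played by $\pi^*$ during $[s,t)$ was either urgent at $s$ or made one of these draws. Each such bandit changes $\mathbf a$ by at most $C\alpha$ in total. Thus $D_s\le D_t+C\ell$. If $\ell>D_t$ and $\varepsilon$ is small, then $\varepsilon D_s\le\ell\le W_s$, and so $\ell\le\hat W_s\le Y_t$. □

*Proof of Theorem 2.* Put $\Theta=\beta(V^{OPT}-V^{\pi^*})/(1-\beta)$. We must show that $\Theta$ is bounded above by a constant.

*Step 1: comparison of charges.* Let $Q(t)$ be the undiscounted sum of the charges of all plays before $t$. An open bandit has $\Delta\le f\le C$, and $\pi^*$ idles open bandits only at congested epochs. Lemma 1 and summation by parts give
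$$\Theta\le C\,\mathbb EL+\mathbb E\sum_t\beta^t\big[Q'(t)-Q(t)-\beta\Delta\,\#\{\text{open bandits idle at }t\text{ under }\pi'\}\big].$$
Let $F_m(n)$ be the sum of the first $n$ charges on the trajectory of leader $m$. This function is concave, and $F_m(n)=g_mn+O(L)$. By (14), with the argument $t$ suppressed,
$$Q'-Q=\sum_i(G_i-\Gamma_t)(n_i'-n_i)+\sum_m\{F_m(N_m')-F_m(N_m)-\Gamma_td_m\}.$$
By (15), the first sum is at most
$$-\Delta\sum_{i:G_i\neq\Gamma_t}|n_i'-n_i|+CL\,\mathbf 1\{t\text{ irregular}\}.$$
For the term of leader $m$ there are three cases.

- If $t<\sigma_m$ and $t$ is regular, the first $N_m$ charges are at least $\Gamma_t$ and the later ones are at most $\Gamma_t$. None equals $\Gamma_t$, which is a pool index. The term is at most $-\Delta|d_m(t)|$.
- If $t<\sigma_m$ and $t$ is irregular, Lemma 4(iii) gives $N_m\le L$ and $\Gamma_t\ge g_m+\Delta$. The term is $(g_m-\Gamma_t)d_m(t)+O(L)\le-\Delta|d_m(t)|+CL$.
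- If $t\ge\sigma_m$, concavity bounds the term by $(\gamma_m(t)-\Gamma_t)d_m(t)$.

It follows that
$$\Theta\le\mathbb E\Big[CL^2-c\sum_t\beta^t\Xi_t+\sum_m\sum_{t\ge\sigma_m}\beta^t(\gamma_m(t)-\Gamma_t)d_m(t)\Big]. \tag{17}$$

*Step 2: introduction of the price.* Write $d_m^*=d_m(\sigma_m)$. Say that $m$ has a *late mark* at each epoch $t\ge\sigma_m$ at which $\pi'$ idles it. From $\sigma_m$ on, $d_m$ falls by one after each late mark and is otherwise constant. Also $\gamma_m(t)=g_m$ for $t\ge\sigma_m+L$. The sum over $t\ge\sigma_m$ in (17) is therefore at most
$$CL\beta^{\sigma_m}|d_m^*|+\frac1{1-\beta}\Big\{\beta^{\sigma_m}d_m^*(g_m-u_{\sigma_m})-\sum_{t\text{ a late mark of }m}\beta^{t+1}(g_m-u_{t+1})\Big\}.$$
If $\sigma_m=0$ then $d_m^*=0$. Otherwise $D_{m,\sigma_m}\le C$, by Lemma 4(ii). For $t\ge\sigma_m$, (10) gives $(g_m-p_t)/\alpha\ge D_{m,t}-CL$. Further, $|u_{t+1}-u_t|\le C\alpha$.

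Substitute the decomposition of Lemma 6. The coefficient of each $\zeta_t$ is $\mathcal G_t$-measurable and $O((t+1)\beta^t)$, so these terms have total mean zero. Put
$$\Pi=\sum_t\beta^t\Xi_t+\sum_m\sum_{t\text{ a late mark of }m}\beta^tD_{m,t},$$
which has finite mean. We obtain
$$\begin{aligned}\Theta\le\mathbb E\Big[CL^2-c\Pi&+C\sum_m\beta^{\sigma_m}|d_m^*|(\varepsilon A_{\sigma_m}+L+W_{\sigma_m})\\&+C\sum_{\text{late marks}}\beta^t(\varepsilon A_t+L+W_t)\Big].\end{aligned} \tag{18}$$

*Step 3: counting marks.* Give $m$ an *early mark* at each of the $\lceil|d_m^*|/2\rceil$ epochs just before $\sigma_m$. These epochs exist because $|d_m^*|\le\sigma_m$. In one epoch $d_m$ changes by at most one, $D_{m,t}$ by at most $C$, and $A_t$ rises by at most $M$. At an early mark of $m$ we therefore have
$$|d_m^*|\le2\Xi_t+1,\qquad D_t\le C|d_m^*|,\qquad A_{\sigma_m}\le A_t+M|d_m^*|. \tag{19}$$
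List the epochs of all marks, with multiplicity, as $t_1\le t_2\le\cdots$. No epoch occurs more than $M$ times. For a process $Z_t$ write
$$\langle Z\rangle=\sum_n\beta^{t_n}Z_{t_n},\qquad\text{and put}\qquad\Lambda=\sum_nn\beta^{t_n}<\infty .$$
For any $Z_s\ge0$ and $\lambda>0$,
$$\Big\langle\max_{s\le t}Z_s\Big\rangle\le\lambda\Lambda+\lambda^{-1}\sum_s\beta^sZ_s^2. \tag{20}$$
Indeed, the terms in which the maximum is at most $\lambda n$ sum to at most $\lambda\Lambda$. Each other term is at most $\beta^sZ_s$ for some $s$ with $n<Z_s/\lambda$.

We next show that
$$\Lambda\le C(\Pi+L^2). \tag{21}$$
Divide the marks into at most $2M$ groups, according to the leader and to whether they are early or late. Rank the marks of each group in order of time. By the Cauchy–Schwarz inequality, the ranks of the first $n$ marks overall sum to at least $(1+\dots+n)/(2M)$. Summation by parts shows that $\Lambda$ is at most $2M$ times the discounted sum of the ranks.

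Let a group have epochs $s_1<s_2<\cdots$, and let $N=\lceil1/\alpha\rceil$. If the group has more than $N$ marks, then
$$\sum_{l>N}l\beta^{s_l}\le CN^2\beta^{s_N}\le C\sum_{l\le N}l\beta^{s_l}.$$
Only ranks $l\le N$ need therefore be counted. An early mark has $l\le2\Xi_t+1$, by (19). By (10), a late mark with $l\le N$ has
$$l\le1+\min(t-\sigma_m,1/\alpha)\le C(D_{m,t}+L).$$
Thus $\Lambda\le C\Pi+C\langle L\rangle$. Apply (20) with $Z_0=L$, $Z_s=0$ for $s>0$, and $\lambda$ a small constant. This gives (21).

*Step 4: conclusion.* By (19), (20), (16) and (21),
$$\mathbb E\{\Lambda+\langle\Xi\rangle+\langle D\rangle\}\le C(\mathbb E\Pi+1),\qquad\mathbb E\langle Y\rangle\le C\varepsilon\,\mathbb E\Pi+C_\varepsilon. \tag{22}$$
For $t\ge\sigma_m$, $|d_m(t)|$ is at most twice the number of marks of $m$ before $t$. The last sum in Lemma 7 is therefore at most $2n$ at $t=t_n$. Lemma 7 and (22) give
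$$\mathbb E\langle A\rangle\le C\,\mathbb E\Pi+C_\varepsilon. \tag{23}$$
By (16), (22) and (23), the sum over late marks in (18) has mean at most $C\varepsilon\mathbb E\Pi+C_\varepsilon$.

For the other sum in (18), use $|d_m^*|(L+W_{\sigma_m})\le\varepsilon|d_m^*|^2+\varepsilon^{-1}(L+W_{\sigma_m})^2$. The last term has mean at most $C_\varepsilon$, since $\sigma_m$ is a stopping time for $(\mathcal F_t)$. Each leader has at least $|d_m^*|/2$ early marks, so (19) gives
$$\sum_m\beta^{\sigma_m}|d_m^*|\,(A_{\sigma_m}+|d_m^*|)\le C\{\langle A\rangle+\langle\Xi\rangle+\Lambda\}.$$
That sum in (18) therefore also has mean at most $C\varepsilon\mathbb E\Pi+C_\varepsilon$. Altogether,
$$\Theta\le C_\varepsilon+(C\varepsilon-c)\,\mathbb E\Pi .$$
Since $c$ and $C$ do not depend on $\varepsilon$, we may fix $\varepsilon$ with $C\varepsilon\le c$. This completes the proof. □

## 5. Sharpness and the role of ties

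In the three examples below $M=2$. A *constant* bandit has a single state.

**Example 1: fixed allocations and priority rules can lose order $1/\alpha$.** Take two constant bandits with rewards $3/4$ and $0$. Add $\lfloor2/\alpha\rfloor$ bandits which cycle deterministically through three stages with rewards $1,\frac12,-3$, starting at the first. The limiting indices are $1,\frac34,\frac12,0,-\frac12$, so (8) holds. The first constant bandit is the only leader. We measure time and work in units of $1/\alpha$ and compute limits of $\alpha V$; these are uniform in $s\in[0,2]$ below.

Let machine 1 play first stages until time $s$, and the leader afterwards. Let machine 2 play the other first stages, then all the second stages, and then the zero bandit. This earns
$$H(s)=2-\tfrac14e^{-s}-\tfrac12e^{s-2}-\tfrac12e^{s-4}.$$
The function $H$ is strictly concave, with $H'(0)>0>H'(1)$. Its maximum $H^*$ thus exceeds both $H(0)$ and $H(1)$.

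Consider a fixed allocation which places an amount $s$ of cyclic bandits with the leader. By the index theorem on each machine, it earns at most
$$2-\tfrac14e^{-s}-\tfrac12e^{s-2}-\tfrac12e^{2s-4}.$$
This equals $H(0)$ at $s=0$ and is below $H(s)$ for $s>0$. Its maximum over $[0,2]$ is therefore below $H^*$.

Now consider a priority rule, given by any ordering of $E$, possibly depending on $\alpha$ and $B$. If the leader outranks the first stage, at most one bandit outranks the leader at any time. The leader is then never idle, and the reward is at most $H(0)$. Otherwise the leader is idle until time $1$. By time $t$, the amounts of work done at charges of at least $1$, $\frac34$ and $\frac12$ are then at most
$$\min(2t,2),\qquad\min\{2t,2+(t-1)^+\},\qquad\min\{2t,4+(t-1)^+\}.$$
All other charges are nonpositive. The schedule with $s=1$ attains all three bounds, so by Lemma 1 the reward is at most $H(1)$.

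For small $\alpha$, every fixed allocation and every priority rule, including the Gittins rule, thus loses at least $c/\alpha$. By Theorem 2, $\pi^*$ loses $O(\alpha)$. The example also shows that the range $\alpha B\le c$ in Theorem 1(c) has the right order.

**Example 2: the order $\alpha$ is attained.** Take two constant bandits with reward $0$, and three bandits which cycle through rewards $3,4,-10$, starting at the first. Then (8) holds and $\rho_1=\rho_2$. For small $\alpha$, both $\pi^*$ and the best fixed allocation earn $6+8\beta+3\beta^2+4\beta^3$. Starting the third cyclic bandit at epoch 1 permits the reward $6+7\beta+8\beta^2$. The difference is $\beta(1-\beta)(4\beta-1)\sim3\alpha$. Hence the order in Theorem 2 cannot be improved for $\pi^*$, and the hypothesis $\rho_{M-1}>\rho_M$ cannot be omitted from Theorem 1(c).

**Example 3: tied indices.** Take the two constant bandits of Example 1, and put $\lambda=\log2$. Add $\lfloor3\lambda/\alpha\rfloor$ bandits which alternate between rewards $1$ and $-3$. Add also $\lfloor\lambda/(2\alpha)\rfloor$ random bandits. Each of these leaves a state of reward $1$ with probability $\frac12$, for a state of reward $-5$ from which it returns at once. All the added bandits start in their states of reward $1$, and both of these states have index $1$.

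Let $T$ be the total number of unit rewards available before these bandits reach their bad states, and put $Z=e^{-\alpha T/2}$. Then $\alpha T\to4\lambda$ in probability. Collecting unit rewards on both machines until the leader is reserved at epoch $\sigma$, and on one machine afterwards, earns
$$(1-\beta)^{-1}\big\{2-\tfrac14e^{-\alpha\sigma}-e^{\alpha\sigma}Z^2\big\}.$$
Suppose that $\pi^*$ breaks ties in favor of the alternating bandits. By (6) it reserves the leader at an epoch $\sigma\sim\lambda/\alpha$, before any random bandit is played. Thus $\sigma$ is deterministic. By the arithmetic–geometric mean inequality, $\pi^*$ earns at most $(1-\beta)^{-1}\{2-(\mathbb EZ^2)^{1/2}\}$.

Another policy plays the random bandits first. Except with exponentially small probability, it learns $T$ in time to take $\sigma=\lfloor T/2-\lambda/\alpha\rfloor$. It therefore earns $(1-\beta)^{-1}(2-\mathbb EZ)-O(\alpha)$. By the central limit theorem, $\operatorname{var}Z\ge c\alpha$. The loss of $\pi^*$ is thus bounded away from zero.

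**Comment.** Example 3 shows that, when indices tie, the order of play can be used to gather information at no cost. We do not know whether a refined index rule achieves a loss of $O(\alpha)$ uniformly in $B$ in every such case. Theorem 1 remains valid with ties. The constant in Theorem 2 depends on the separation of the limiting indices, and we have not tried to make it small.
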